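\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vmu}{\boldsymbol\mu}
\newcommand{\vbeta}{\boldsymbol\beta}
\newcommand{\mSig}{\boldsymbol\Sigma}
\newcommand{\mPsi}{\boldsymbol\Psi}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Part}[1]{\medskip\noindent\underline{Part #1}\\}

\begin{document}
\title{Identifiability of a Mixture of Normal Mean-Variance Distributions with Unknown Mixing Laws}
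\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Browne and McNicholas showed that finite mixtures of generalized hyperbolic distributions are identifiable. We show that, in two or more dimensions, the parametric form of the latent variable is not needed. Each component may have its own unknown atomless mixing law, in addition to unknown location, skewness and scale, and may be observed with Gaussian noise of unknown covariance. Such a component is a mixture of Gaussian distributions along a line in the space of means and covariances. We determine exactly which lines can be separated from every finite collection of other lines: they are those whose direction, viewed as a quadratic polynomial, does not factor over the reals after adding any constant. A Lipschitz inverse bound follows, and gives root-$n$ estimation of the lines with no moment, smoothness or compactness assumptions. Finally, identifiability is settled in every dimension for the generalized hyperbolic family enlarged by its variance-gamma, skew-$t$ and Gaussian limits. The only failures come from univariate variance-gamma distributions with integer index.
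\end{abstract}

\section{Introduction}
A finite mixture is a distribution of the form
$$P=\sum_{g=1}^G\pi_gP_g,$$
where the proportions $\pi_g$ are positive and sum to one, and the components $P_g$ belong to a specified family. In model-based clustering, each component stands for a cluster. This interpretation requires identifiability, i.e., that $P$ determines the proportions and components up to their labels. \citet{teicher63} established this property for univariate Gaussian components. \citet{yakowitz68} treated the multivariate Gaussian case, and showed that finite mixtures from a family are identifiable if and only if the family is linearly independent.

Many of the skewed components now used for clustering are normal mean-variance mixtures \citep{bks82}. They include the shifted asymmetric Laplace \citep{franczak14}, skew-$t$ \citep{murray14} and generalized hyperbolic distributions \citep{browne15}. Building on the work of \citet{holzmann06} on parametric elliptical families, \citet{browne15} show that a normal mean-variance family has identifiable mixtures provided that its univariate version does, and they apply this to the generalized hyperbolic family. A related parametric family is treated by \citet{murray17}.

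Less is known when the component shapes are unspecified. \citet{bordes06} and \citet{hunter07} consider two or three translates of one symmetric univariate law, and \citet{belomestny18} consider a single univariate mean-variance mixture. \citet{oh26} allow several univariate Gaussian scale mixtures, under an ordering assumption on the tails of characteristic functions. A component with an unknown mixing law is itself an infinite Gaussian mixture, and these are not identifiable in general \citep{teicher60,le26}. Mixing along curves was studied by \citet{bruni85}. The closest recent work is that of \citet{nguyen26}, who correct a claim in that paper and characterize identifiability for univariate Gaussian mixtures supported on a prescribed compact set.

In this paper, we consider Gaussian mixtures in any dimension that are supported on finitely many unknown, possibly unbounded, lines. We give an exact algebraic criterion for a line to be separable from all others. For $p\ge2$, it removes the univariate hypothesis from the theorem of \citet{browne15}, along with every parametric assumption on the mixing laws. That hypothesis is false even for asymmetric Laplace components, so a reduction to one dimension cannot give these results.

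The model and the identifiability theorems are presented in Section~\ref{sec:method}. A quantitative version is then applied to parameter estimation (Section~\ref{sec:para}), and two examples of non-identifiability are given (Section~\ref{sec:ex}). Section~\ref{sec:disc} contains a discussion, and the longer proofs are in the appendices.

\section{Methodology}\label{sec:method}
\subsection{Normal Mean-Variance Distributions}
Consider the $p$-dimensional random vector
\begin{equation}\label{model}
\mathbf X=\vmu+W\vbeta+\sqrt W\,\mathbf U+\mathbf V,
\end{equation}
where $W\ge0$, $\mathbf U\sim\mathcal N(\mathbf 0,\mSig)$ and $\mathbf V\sim\mathcal N(\mathbf 0,\mPsi)$ are independent. The matrices $\mSig\neq\mathbf 0$ and $\mPsi$ are positive semi-definite, and the law $\nu$ of $W$ is called the mixing law. The usual normal mean-variance mixture has $\mPsi=\mathbf 0$ and $\mSig$ positive definite. Because
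$$\mathbf X\mid w\sim\mathcal N(\vmu+w\vbeta,\ \mPsi+w\mSig),$$
the scale and origin of $W$ can be absorbed into the other parameters. There is therefore no loss in requiring
\begin{equation}\label{norm}
\tr\mSig=1,\qquad \inf\operatorname{supp}\nu=0.
\end{equation}

The generalized hyperbolic distribution is the usual normal mean-variance mixture in which $W$ has density proportional to
\begin{equation}\label{gig}
w^{\lambda-1}\exp\{-(\psi w+\chi/w)/2\},\qquad w>0,
\end{equation}
with $\psi,\chi>0$ and $\lambda\in\R$. Herein, \eqref{gig} also includes its two boundary cases. The case $\chi=0$, $\psi>0$, $\lambda>0$ gives the variance-gamma distribution, which is asymmetric Laplace when $\lambda=1$. The case $\psi=0$, $\chi>0$, $\lambda<0$ gives the skew-$t$ and $t$ distributions.

\subsection{Lines of Gaussian Distributions}
Let $\mathcal Q$ be the vector space of real polynomials
$$K(\vs)=\mathbf m'\vs+\tfrac12\vs'\mathbf S\vs,$$
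with $\mathbf S$ symmetric, and let $\mathcal K$ be the closed cone on which $\mathbf S$ is positive semi-definite. We identify $K$ with $(\mathbf m,\mathbf S)$. A finite signed measure $\Lambda$ on $\mathcal K$ defines the Gaussian mixture
$$P_\Lambda=\int\mathcal N(\mathbf m,\mathbf S)\,\Lambda(dK),$$
whose Fourier transform is $\int e^{K(i\vt)}\Lambda(dK)$.

A line is a set $\ell=\{R+wQ:w\in\R\}$ with $Q,R\in\mathcal Q$ and $Q\ne0$. The law of \eqref{model} is $P_\Lambda$, where $\Lambda$ is the image of $\nu$ on the line with $R=(\vmu,\mPsi)$ and $Q=(\vbeta,\mSig)$. A finite mixture of such laws thus has a mixing measure $\Lambda$ that is concentrated on finitely many lines. For a general line, we continue to write $Q=(\vbeta,\mSig)$, but $\mSig$ may be any symmetric matrix.

\begin{defn}
A line with direction $Q$ is \emph{split} if, for some $c\in\R$, the polynomial $Q+c$ is a product of two real polynomials of degree at most one.
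\end{defn}

\begin{lem}\label{lem:split}
A line is non-split if and only if at least one of the following holds:
\begin{enumerate}
\item[(i)] $\mSig$ is positive or negative definite on some two-dimensional subspace;
\item[(ii)] $\mSig\ne\mathbf 0$ and $\vbeta$ is not in the column space of $\mSig$.
\end{enumerate}
\end{lem}
\begin{proof}
If $\mSig=\mathbf 0$, both conditions fail and $Q=Q\cdot1$. Let $\mSig\ne\mathbf 0$. If $Q+c=(\mathbf a'\vs+a_0)(\mathbf b'\vs+b_0)$, then $\mSig=\mathbf a\mathbf b'+\mathbf b\mathbf a'$. Its quadratic form vanishes on a hyperplane, and its column space $\spn(\mathbf a,\mathbf b)$ contains $\vbeta$, so both conditions fail. Conversely, if both fail, then $\mSig$ has at most one eigenvalue of each sign and we can complete the square. This writes $Q+c$ as $\pm l_1^2$ or $l_1^2-l_2^2$, with $l_1$ and $l_2$ affine.
\end{proof}

\begin{rem}
In model \eqref{model}, the line is non-split exactly when $\vbeta$ and the columns of $\mSig$ span at least two dimensions. This is automatic if $p\ge2$ and $\mSig$ is positive definite. For $p=1$, every line is split.
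\end{rem}

\subsection{Identifiability}
The following is the main result. In part (a), nothing is assumed about the other lines or the measures they carry.

\begin{thm}\label{thm:main}
Let $\ell$ be a line.
\begin{enumerate}
\item[(a)] Suppose $\ell$ is non-split. If $\Lambda$ is a finite signed measure concentrated on finitely many lines and $P_\Lambda=0$, then the restriction of $\Lambda$ to $\ell$ has finite support.
\item[(b)] Suppose $\ell$ is split and contains a non-singular Gaussian distribution. Then there are probability measures $\Lambda$ and $\Lambda'$, each concentrated on finitely many lines, such that $P_\Lambda=P_{\Lambda'}$, the restriction of $\Lambda$ to $\ell$ is non-zero and atomless, and $\Lambda'(\ell)=0$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

To draw out the consequences, we use a standard lemma. A non-zero meromorphic function on a disc is \emph{hyperexponential} if its logarithmic derivative is rational, and two such functions are \emph{similar} if their ratio is rational. Dissimilarity is easily checked, because the logarithmic derivative of a rational function has only simple poles and vanishes at infinity.

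\begin{lem}\label{lem:hyp}
If a finite sum of hyperexponential functions vanishes, then so does the sum over each similarity class.
\end{lem}
\begin{proof}
Each class sum is zero or a member of that class. It is therefore enough to rule out $h_1+\dots+h_n=0$ with the $h_j$ pairwise dissimilar. Take such a relation with $n$ minimal, so that $n\ge2$, and put $r_j=h_j'/h_j$. The $r_j$ are distinct, and $\sum_{j\ge2}(r_j-r_1)h_j=0$ is a shorter relation of the same kind.
\end{proof}

\begin{cor}\label{cor:inj}
If a finite signed measure $\Lambda$ is concentrated on finitely many non-split lines and $P_\Lambda=0$, then $\Lambda=0$.
\end{cor}
\begin{proof}
By Theorem~\ref{thm:main}(a), $\Lambda$ has finite support, so $\sum_jc_je^{K_j}=0$ for distinct $K_j\in\mathcal Q$. Restrict to a one-dimensional subspace on which the $K_j$ remain distinct, and apply Lemma~\ref{lem:hyp}.
\end{proof}

\begin{cor}\label{cor:semi}
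Consider a mixture of $G$ components of the form \eqref{model}, with distinct non-split lines and arbitrary atomless mixing laws. Its mixing measure $\Lambda$ is the only probability measure concentrated on finitely many lines, split or not, that gives the same distribution. In particular, among such mixtures normalized by \eqref{norm}, $G$ and
$$(\pi_g,\vmu_g,\vbeta_g,\mSig_g,\mPsi_g,\nu_g),\qquad g=1,\ldots,G,$$
are identifiable up to the labels.
\end{cor}
\begin{proof}
Suppose $P_{\Lambda'}=P_\Lambda$. By Theorem~\ref{thm:main}(a), the atomless part of $\Lambda'$ agrees with $\Lambda$ on each component line $\ell_g$. Hence $\Lambda'\ge\Lambda$, and both have mass one. Distinct lines share at most one point, so the $\ell_g$ are the lines of positive mass and $\pi_g=\Lambda(\ell_g)$. Finally, \eqref{norm} fixes the scale and origin of the coordinate $w$ on $\ell_g$.
\end{proof}

\begin{rem}
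Components on the same line can always be merged, and an atom at the intersection of two lines can be assigned to either. Neither operation changes $\Lambda$. By Corollary~\ref{cor:inj}, these are the only ambiguities for normalized components on non-split lines, even when atoms are allowed.
\end{rem}

In the parametric case, components may also share a line.

\begin{cor}\label{cor:gh}
The laws \eqref{model} with $\tr\mSig=1$, a non-split line and a mixing density \eqref{gig}, together with the Gaussian laws, are linearly independent. In particular, for $p\ge2$, finite mixtures with any combination of generalized hyperbolic, variance-gamma, shifted asymmetric Laplace, skew-$t$, $t$ and Gaussian components are identifiable.
\end{cor}
\begin{proof}
By Corollary~\ref{cor:inj}, a linear relation among these laws also holds among their mixing measures. The atoms show that the Gaussian coefficients vanish. On each line, there remains a relation among translates of densities \eqref{gig}. Suppose it is non-trivial, and consider the terms with non-zero coefficient whose supports start furthest to the left. These satisfy a relation by themselves on some interval. By Lemma~\ref{lem:hyp}, so do those among them with a common $(\psi,\chi)$. This is impossible, because distinct powers of $w$ are linearly independent.
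\end{proof}

The next theorem completes the parametric picture.

\begin{thm}\label{thm:uni}
Let $p=1$, $\mSig=1$ and $\mPsi=0$. In a linear relation among Gaussian laws and laws \eqref{model} with mixing densities \eqref{gig}, all having distinct parameters, only variance-gamma laws with $\lambda\in\{1,2,\ldots\}$ can have non-zero coefficients. Conversely, for each positive integer $\lambda$, finite mixtures of variance-gamma laws with index $\lambda$ are not identifiable.
\end{thm}
\begin{proof}
See Appendix~\ref{app:uni}.
\end{proof}

\section{Parameter Estimation}\label{sec:para}
Fix an inner product on $\mathcal Q$. Every line has a representation with $\|Q\|=1$ and $R\perp Q$, which is unique apart from the sign of $Q$. Using these representations, put
$$d(\ell,\ell')=\min_\pm\|Q\pm Q'\|+\|R-R'\|.$$
For distributions on $\R^p$, let $\rho(P,P')=\sup_H|P(H)-P'(H)|$, where $H$ ranges over half-spaces.

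\begin{thm}\label{thm:stab}
Let $\Lambda$ be a probability measure concentrated on distinct non-split lines $\ell_1,\ldots,\ell_G$, and suppose that its restriction to each has infinite support. There are $\varepsilon,C>0$, depending on $\Lambda$, with the following property. If $\Lambda'$ is any probability measure concentrated on any lines $\ell_1',\ldots,\ell_G'$, and $\rho(P_\Lambda,P_{\Lambda'})\le\varepsilon$, then after relabelling
$$\max_g d(\ell_g,\ell_g')\le C\rho(P_\Lambda,P_{\Lambda'}).$$
Moreover, such measures $\Lambda'$ converge weakly to $\Lambda$ as $\rho(P_\Lambda,P_{\Lambda'})\to0$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:stab}.
\end{proof}

Linear inverse bounds for parametric mixtures are given by \citet{ho16}. The bound above is uniform over all competing mixing laws, so it can be combined with the minimum distance method \citep{wolfowitz57}. Let $\hat P_n$ be the empirical distribution of $n$ independent observations from $P_\Lambda$. Let $m_n(k)$ be the infimum of $\rho(\hat P_n,P_{\Lambda'})$ over probability measures $\Lambda'$ concentrated on $k$ lines, and let $\hat G$ be the least $k$ with $m_n(k)\le n^{-1/4}$. Choose $\hat\Lambda$, concentrated on lines $\hat\ell_1,\ldots,\hat\ell_{\hat G}$, to attain $m_n(\hat G)$ to within $1/n$. If this choice is not measurable, probability below means outer probability.

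\begin{cor}\label{cor:rate}
Under the assumptions of Theorem~\ref{thm:stab}, $\Pr(\hat G\neq G)\to0$, $\hat\Lambda\to\Lambda$ weakly in probability and, after relabelling,
$$\max_gd(\hat\ell_g,\ell_g)=O_P(n^{-1/2}).$$
\end{cor}
\begin{proof}
Half-spaces form a Vapnik--Chervonenkis class, so $\rho(\hat P_n,P_\Lambda)=O_P(n^{-1/2})$ \citep[Chapters~2.5--2.6]{vdv96}. Hence $m_n(G)=O_P(n^{-1/2})$. Applying Theorem~\ref{thm:stab} with a repeated line shows that mixtures on fewer than $G$ lines stay a positive $\rho$-distance from $P_\Lambda$. Thus $\Pr(\hat G\ne G)\to0$ and $\rho(P_{\hat\Lambda},P_\Lambda)=O_P(n^{-1/2})$, and the theorem gives the remaining claims.
\end{proof}

In model \eqref{model}, $(\vbeta_g,\mSig_g)$ is the direction of $\ell_g$ scaled to unit trace. If $\mPsi_g=\mathbf 0$, then $\vmu_g$ is the mean at the point of $\ell_g$ where the trace of the covariance vanishes. Both are smooth functions of the line near $\ell_g$. Skewness and scale, and location in the noise-free model, are therefore estimated at the parametric rate.

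\section{Examples}\label{sec:ex}
\subsection{Univariate Asymmetric Laplace Components}
For $a,b>0$, the asymmetric Laplace density \citep{kotz01} is
$$f_{a,b}(x)=\frac{ab}{a+b}\left(e^{-ax}1_{\{x>0\}}+e^{bx}1_{\{x\le0\}}\right).$$
Comparing the two sides on each half-line gives
$$\tfrac{12}{17}f_{1,1}+\tfrac5{17}f_{2,3}=\tfrac8{17}f_{1,3}+\tfrac9{17}f_{2,1}.$$
Two-component mixtures already fail to be identifiable, although Corollary~\ref{cor:gh} shows that all finite mixtures of the multivariate version are identifiable.

These four densities are pairwise linearly independent. Thus pairwise disjointness of the spans of several identifiable families, which is the criterion used by \citet{browne15}, does not by itself make their union identifiable. Appendix~\ref{app:uni} does not use this criterion, and it confirms their univariate conclusion.

\subsection{A Random Correlation}
Consider centred bivariate Gaussian distributions with unit variances and a random correlation. The line has direction $s_1s_2$, so it is split, and Theorem~\ref{thm:main}(b) applies even though $\mSig$ is non-singular. The coinciding mixtures come from the identity
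$$\frac1{s_1s_2}=\frac1{s_1(s_1+s_2)}+\frac1{s_2(s_1+s_2)},$$
and they are supported on the twelve edges of a parallelepiped of covariance matrices.

\section{Discussion}\label{sec:disc}
The identifiability of multivariate generalized hyperbolic mixtures has been traced to the geometry of the lines along which the Gaussian distributions are mixed. It survives when the mixing laws are unknown, when Gaussian noise is added, and when the scale matrices are singular, provided that the lines are non-split. By Theorem~\ref{thm:main}(b), this proviso cannot be dropped for any split line through a non-singular Gaussian distribution.

Some questions remain. We have not classified all relations supported on a given collection of split lines, and no rate is claimed for the proportions or the mixing laws. The estimator of Section~\ref{sec:para} serves to establish a rate, and a practical algorithm that attains it would be useful.

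\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Part (a) is proved in Parts I--IV, and part (b) in Part V. The generic restriction in Part I follows \citet{yakowitz68} and \citet{browne15}, with a plane in place of a single direction. Removing unknown functions one at a time is a classical device, familiar from the Darmois--Skitovich theorem \citep[cf.][]{kagan73}. The main point is that, for a non-split line, this elimination leaves an ordinary differential equation with constant coefficients.

\Part{I: restriction to a plane}
Let $\ell_0=\{R_0+wQ_0\}$ be non-split, with $Q_0=(\vbeta,\mSig)$.

\begin{lem}\label{lem:plane}
Let $\mathcal F\subset\mathcal Q$ be finite. There is a two-dimensional subspace of $\R^p$, with linear coordinates $(s_1,s_2)$, on which $Q_0=\gamma\{q-q(\mathbf 0)\}$, where $\gamma\ne0$ and either
$$q=(s_1-a_1)^2+(s_2-a_2)^2\quad\text{(elliptic case)}\qquad\text{or}\qquad q=s_1^2+s_2\quad\text{(parabolic case)},$$
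with $a_1,a_2$ real. It can be chosen so that non-zero members of $\mathcal F$ remain non-zero on it, and members that are not multiples of $Q_0$ do not become so.
\end{lem}
\begin{proof}
In case (i) of Lemma~\ref{lem:split}, let $\ve$ and $\vv$ span a plane on which $\mSig$ is definite. In case (ii), take $\ve\in\ker\mSig$ with $\vbeta'\ve\ne0$, and $\vv$ with $\vv'\mSig\vv\neq0$. On $\spn(\ve,\vv)$, a linear change of coordinates gives the elliptic and parabolic forms, respectively. With $\ve$ fixed, $\vv$ can vary in an open set.

In both cases, $Q_0$ is not identically zero on $\R\ve$. Hence, if $F=cQ_0$ on $\spn(\ve,\vv)$, the number $c$ does not depend on $\vv$. Unless $F=cQ_0$ everywhere, this confines $\vv$ to the zero set of a non-zero polynomial. Choose $\vv$ outside these finitely many null sets and the zero sets of the non-zero members of $\mathcal F$.
\end{proof}

Through Part IV, we work on the complexification of this plane, and ``quadratic'' means a polynomial of degree at most two in $(s_1,s_2)$. In the elliptic case, put $u=(s_1-a_1)+i(s_2-a_2)$ and $\sigma=1$. In the parabolic case, put $u=s_1$ and $\sigma=0$. Then $(u,q)$ are holomorphic coordinates wherever $u\ne0$. In these coordinates, define
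$$T=u^\sigma\partial_u,\qquad \{F,H\}=(TF)\,\partial_qH-(\partial_qF)\,TH.$$
The bracket is a non-zero constant multiple of the Jacobian $\partial_{s_1}F\,\partial_{s_2}H-\partial_{s_2}F\,\partial_{s_1}H$. In particular, the bracket of two quadratics is a quadratic.

\Part{II: removing the other lines}
Let $\cW_m$ be the complex span of all products of at most $m$ of the operators $s_1,s_2,\partial_{s_1},\partial_{s_2}$, with $\cW_0=\mathbb C$. These operators act on Schwartz distributions in $\vt\in\R^2$ through $\vs=i\vt$. For $D\in\cW_2$, the map $\ad D:L\mapsto DL-LD$ is a derivation that preserves $\cW_1$. It therefore preserves each of the finite-dimensional spaces $\cW_m$.

Given $D_1,\ldots,D_r\in\cW_2$, set $L_0=1$ and $m_0=0$, and define
\begin{equation}\label{L}
L_k=\chi_k(D_k)L_{k-1},\qquad m_k=m_{k-1}+2\dim\cW_{m_{k-1}},
\end{equation}
where $\chi_k$ is the monic characteristic polynomial of $\ad D_k$ on $\cW_{m_{k-1}}$. Then $L_1=D_1$, and $L_k\in\cW_{m_k}$ depends continuously on $D_1,\ldots,D_k$.

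\begin{lem}\label{lem:kill}
If $D_kF=0$ for some $k\le r$, then $L_rF=0$.
\end{lem}
\begin{proof}
We have $D_kLF=(\ad D_k)(L)F$ for every $L$. Iterating and using the Cayley--Hamilton theorem gives $L_kF=[\chi_k(\ad D_k)(L_{k-1})]F=0$. Finally, $L_k$ is a right factor of $L_r$.
\end{proof}

Consider a finite signed measure on $\ell\cap\mathcal K$, where $\ell=\{R+wQ\}$, and write it as a measure $\nu$ in $w$. Define its \emph{transform} and the operator of the line by
\begin{equation}\label{FD}
F=\int e^{R-R_0+wQ}\,\nu(dw),\qquad D_\ell=\{Q,\cdot\}-\{Q,R-R_0\}\in\cW_2,
\end{equation}
for $\vs\in i\R^2$. Thus $F$ is the Fourier transform of the Gaussian mixture, restricted to the plane and divided by $e^{R_0}$. Each integrand is annihilated by $D_\ell$ and is bounded in modulus by $|e^{-R_0}|$. By Fubini's theorem, $D_\ell F=0$ as a distribution.

\Part{III: leading terms}
Call an operator $E$ \emph{regular} if there are an integer $N\ge0$ and constants $(a,b)\ne(0,0)$ such that, for every integer $n$ and holomorphic germ $h$,
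$$E\big(u^nh(q)\big)=u^{n+N}\big(ah'(q)+bh(q)\big)+\sum_{j<n+N}u^jh_j(q),$$
where the sum is finite and the $h_j$ are holomorphic.

\begin{lem}\label{lem:finite}
Let $F_0$ be the transform of a finite signed measure $\nu$ on $\ell_0\cap\mathcal K$. If a product of regular operators from $\cW_2$ annihilates $F_0$ on $\vt\ne\mathbf 0$, then $\nu$ has finite support.
\end{lem}
\begin{proof}
The coefficient of $s_1^2$ in a member of $\mathcal K$ is non-negative, so $\gamma w$ is bounded below on the support of $\nu$. Hence $F_0=h(q)$, where
$$h(q)=\int e^{\gamma w\{q-q(\mathbf 0)\}}\nu(dw)$$
is holomorphic on the half-plane $\operatorname{Re}q<q(\mathbf 0)$. Choose $\vt$ with $t_1\ne0$ and $u(i\vt)\ne0$. Then $q(i\vt)$ lies in this half-plane. The assumed equation extends from $i\R^2$ to a complex neighbourhood of $i\vt$, where it reads
$$u^N\Pi(\partial_q)h(q)+\sum_{j<N}u^jh_j(q)=0.$$
Here, $\Pi$ is the product of the polynomials $az+b$ belonging to the factors, so $\Pi\neq0$. Because $u$ and $q$ vary independently, $\Pi(\partial_q)h=0$ locally, and hence throughout the half-plane. Uniqueness of Laplace transforms gives $\Pi(\gamma w)\nu(dw)=0$.
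\end{proof}

\begin{lem}\label{lem:reg}
Let $Q$ and $R$ be real quadratics, not both in $\spn(1,q)$. Let $Q^*$ be a non-constant real quadratic that either equals $Q$ or lies in $\spn(1,q)$, and put
$$E=\{Q,\cdot\}-\{Q^*,R\}.$$
Then $E-\theta$ is regular whenever $\theta$ is an eigenvalue of $\ad E$ on some $\cW_m$. In particular, $E$ is regular.
\end{lem}
\begin{proof}
In the elliptic and parabolic cases, respectively, a quadratic has the form
\begin{gather*}
c_2u^2+c_1u+cq+c_0+c_{-1}q/u+c_{-2}q^2/u^2,\\
c_4(q-u^2)^2+c_3u(q-u^2)+c_2u^2+c_1u+cq+c_0.
\end{gather*}
Call the highest power of $u$ that occurs its \emph{order}. If the order is $d\ge1$, then the coefficient of $u^d$ is a constant, and the derivative in $q$ has order at most $d-1$. A real quadratic outside $\spn(1,q)$ has positive order; in the elliptic case, this is because $c_{-j}=\bar c_j$ for $j=1,2$. Note also that $Tu^n=nu^{n+\sigma-1}$. With $B=\{Q^*,R\}$, which is a quadratic,
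$$E-\theta=(TQ)\partial_q-(\partial_qQ)T-(B+\theta).$$

First, suppose that $Q$ has order $d\ge1$. The first term raises powers of $u$ by $n_0=d+\sigma-1$, with a non-zero constant leading coefficient. The second raises them by at most $n_0-1$. If $n_0$ or the order of $B$ is positive, then $E-\theta$ is regular, with $N$ the larger of the two.

Otherwise, $\sigma=0$ and $d=1$. Then $Q^*=cq+c_1u+c_0$ with $(c,c_1)\ne(0,0)$, and $B=c_1\partial_qR-c\,\partial_uR$. If $R$ had order $e\in\{3,4\}$, then $B$ would have order $e-1$ when $c\ne0$ and $e-2$ when $c=0$, both of which are positive. Hence $R$ has order at most two, and $B$ does not involve $q$. Thus $B$ is a constant, and $E-\theta$ is regular with $N=0$ and $a\neq0$.

It remains to consider $Q=cq+c_0$. Now $Q^*=c^*q+c_0^*$ with $c^*\ne0$, $R$ has order $e\ge1$, and
$$E=-cT+c^*(TR).$$
Multiplication by $TR$ raises powers by $N=e+\sigma-1$, with a non-zero constant leading coefficient, whereas $T$ raises them by $\sigma-1<N$. So $E$ is regular, and so is every $E-\theta$ if $N\ge1$. If $N=0$, then $TR$ is constant and $T=\partial_{s_1}-2s_1\partial_{s_2}$. The map $\ad T$ acts by
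$$s_2\mapsto-2s_1,\qquad s_1\mapsto1,\qquad \partial_{s_1}\mapsto2\partial_{s_2},\qquad\partial_{s_2}\mapsto0.$$
Thus $\ad E=-c\ad T$ is nilpotent on $\cW_1$, and hence on each $\cW_m$, so that $\theta=0$.
\end{proof}

\Part{IV: proof of (a)}
Take $\ell_0=\ell$, and let $\ell_k=\{R_k+wQ_k\}$, $k=1,\ldots,r$, be the other lines on which $\Lambda$ is concentrated. Write $\Lambda=\sum_{k=0}^r\Lambda_k$, with $\Lambda_k$ concentrated on $\ell_k$ and $\Lambda_0$ the restriction of $\Lambda$ to $\ell_0$. For $k\ge1$, $Q_k$ and $R_k-R_0$ are not both multiples of $Q_0$. Apply Lemma~\ref{lem:plane} to all these polynomials. They vanish at the origin, so on the plane $Q_k$ is non-constant, and $Q_k$ and $R_k-R_0$ are not both in $\spn(1,q)$.

The transforms of the $\Lambda_k$ satisfy $F_0+\dots+F_r=0$. Construct $L_r$ from $D_{\ell_1},\ldots,D_{\ell_r}$. By Lemma~\ref{lem:kill}, $L_rF_0=0$. Factoring the characteristic polynomials in \eqref{L} and applying Lemma~\ref{lem:reg} with $Q^*=Q=Q_k$ shows that $L_r$ is a product of regular operators. By Lemma~\ref{lem:finite}, $\Lambda_0$ has finite support.

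\Part{V: proof of (b)}
Write $\ell=\{R+wQ\}$, where $R=(\vmu,\mPsi)$ has $\mPsi$ positive definite and $Q=(\vbeta,\mSig)$. If $\mSig=\mathbf 0$, then a standard Gaussian law for $w$ gives $\mathcal N(\vmu,\mPsi+\vbeta\vbeta')$. This distribution is not on $\ell$, so $\Lambda'$ can be a point mass.

If $\mSig\ne\mathbf 0$, then $Q+c=l_1l_2$ with $l_1$ and $l_2$ affine and non-constant. We may assume that they are not proportional, because a multiple of $l^2$ differs by a constant from the same multiple of $(l-1)(l+1)$. Put
$$A_1=l_1l_2,\qquad A_2=l_1(l_1+l_2),\qquad A_3=l_2(l_1+l_2).$$
Neither $A_2$ nor $A_3$ is in $\spn(1,Q)$. Indeed, $A_2\in\spn(1,Q)$ would make $l_1(l_1-al_2)$ constant for some $a$, forcing $l_1=al_2$, and likewise for $A_3$.

Choose $\varepsilon_1,\varepsilon_2,\varepsilon_3>0$ with $\varepsilon_2A_2+\varepsilon_3A_3\notin\spn(1,Q)$, small enough that $R+\sum_jw_jA_j$ has a positive definite Hessian whenever $0\le w_j\le\varepsilon_j$. Multiplying the identity $1/A_1=1/A_2+1/A_3$ by $e^R\prod_j(e^{\varepsilon_jA_j}-1)$ gives $H_1-H_2-H_3=0$, where
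$$H_j=e^R\prod_{k\ne j}\left(e^{\varepsilon_kA_k}-1\right)\int_0^{\varepsilon_j}e^{wA_j}\,dw.$$
Expand the product and absorb the constant terms of the exponents into the weights. Then $H_j(i\vt)$ is the Fourier transform of the Gaussian mixture of an atomless signed measure on four segments in $\mathcal K$, each with direction $A_j-A_j(\mathbf 0)$. This gives a signed measure $\Gamma$ on twelve segments with $P_\Gamma=0$.

Exactly one of the segments lies in $\ell$, and each of the others meets $\ell$ in at most one point. Hence the restriction of $\Gamma$ to $\ell$ has density $e^{wA_1(\mathbf 0)}$ on $[0,\varepsilon_1]$. Because $P_\Gamma=0$, the positive and negative parts of $\Gamma$ have equal mass. Normalizing them gives $\Lambda$ and $\Lambda'$.\qed

\section{Proof of Theorem~\ref{thm:uni}}\label{app:uni}
Put $\kappa=\sqrt\chi$ and $\alpha=\sqrt{\psi+\beta^2}$, so that a non-Gaussian term is indexed by $(\mu,\beta,\alpha,\kappa,\lambda)$. We use the following properties of modified Bessel functions \citep[Chapter~10]{olver10}: $K_{-\tau}=K_\tau$,
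\begin{equation}\label{bessel}
K_\tau(e^{i\pi}z)=e^{-i\pi\tau}K_\tau(z)-i\pi I_\tau(z),\qquad I_\tau(e^{i\pi}z)=e^{i\pi\tau}I_\tau(z),
\end{equation}
and $I_\tau(z)\sim e^z/\sqrt{2\pi z}$ as $z\to\infty$ with $|\arg z|\le\pi/4$. If $\tau-1/2$ is an integer, then $z^{1/2}e^zK_\tau(z)$ is a polynomial in $1/z$ with non-zero constant term.

\Part{I: non-integer indices with $\alpha>0$}
Let $A(t)=\psi+t^2-2i\beta t$, whose zeros are $i(\beta\pm\alpha)$. Up to a positive constant, the characteristic function for $t>0$ is
$$e^{i\mu t}A^{-\lambda/2}K_{-\lambda}(\kappa\sqrt A)\quad(\kappa>0)\qquad\text{or}\qquad e^{i\mu t}A^{-\lambda}\quad(\kappa=0).$$
In each case, it is $e^{i\mu t}$ times an entire function of $\log A$. Let $Z$ be the set of zeros of all the polynomials $A$ in the relation. For $\zeta\in Z$, let $M_\zeta$ denote analytic continuation along a loop, based at $t=1$, with winding number one about $\zeta$ and zero about the rest of $Z$.

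Fix a pair $(\alpha,\beta)$ that occurs with $\alpha>0$, and apply $(M_{i(\beta+\alpha)}-1)(M_{i(\beta-\alpha)}-1)$ to the relation. This removes the Gaussian terms and all terms with a different $(\alpha,\beta)$. By \eqref{bessel}, the others become
$$-i\pi e^{-i\pi\lambda}(e^{-2\pi i\lambda}-1)\,e^{i\mu t}A^{-\lambda/2}I_{-\lambda}(\kappa\sqrt A)\qquad\text{or}\qquad(e^{-2\pi i\lambda}-1)^2e^{i\mu t}A^{-\lambda}.$$
These vanish for integer $\lambda$. For other $\lambda$, because $\sqrt A=t-i\beta+o(1)$ as $t\to\infty$, they are asymptotic to non-zero multiples of $e^{i\mu t}e^{\kappa t}t^{-\lambda-1/2}$ and $e^{i\mu t}t^{-2\lambda}$, respectively.

Suppose that some such term has a non-zero coefficient. Among these terms, select the largest $\kappa$ and then the smallest $\lambda$, and divide by the corresponding rate of growth. We obtain a non-trivial sum $\sum_jc_je^{i\mu_jt}$, with distinct $\mu_j$, that tends to zero. This is impossible, because its long-run mean square is $\sum_j|c_j|^2$. Therefore, all terms with $\alpha>0$ and non-integer $\lambda$ have coefficient zero.

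\Part{II: the remaining terms}
We now use densities. Put $y=x-\mu$ and $r=\sqrt{\kappa^2+y^2}$. For $\alpha>0$ and integer $\lambda$, the density is proportional to
$$e^{\beta y}r^{\lambda-1/2}K_{\lambda-1/2}(\alpha r)=e^{\beta y-\alpha r}J_{\lambda,\alpha}(r),$$
where $J_{\lambda,\alpha}$ is a Laurent polynomial whose highest power is $r^{\lambda-1}$. For $\alpha=0$, it is proportional to $r^{2\lambda-1}$, with $\lambda<0$. For large real $x$, the terms with $\kappa=0$ agree with polynomials times exponentials. These and the Gaussian terms extend to entire functions.

Fix $(\mu,\kappa)$ with $\kappa>0$. Continue the relation from large real $x$ once around $\mu+i\kappa$, and around no other branch point, and subtract the original relation. Only terms with this $(\mu,\kappa)$ survive, as multiples of
$$e^{\beta y+\alpha r}J_{\lambda,\alpha}(-r)-e^{\beta y-\alpha r}J_{\lambda,\alpha}(r)\qquad\text{or}\qquad r^{2\lambda-1}.$$
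Substitute $y=(v-\kappa^2/v)/2$ and $r=(v+\kappa^2/v)/2$, so that
$$\beta y\pm\alpha r=\tfrac12\left\{(\beta\pm\alpha)v-(\beta\mp\alpha)\kappa^2/v\right\}.$$
Each summand is now hyperexponential in $v$. Summands with different pairs $(\beta,\pm\alpha)$ are dissimilar, where $r^{2\lambda-1}$ corresponds to $(0,0)$. By Lemma~\ref{lem:hyp}, the coefficients belonging to each $(\alpha,\beta)$ with $\alpha>0$ satisfy $\sum_\lambda c_\lambda J_{\lambda,\alpha}=0$. The highest powers are distinct, so these coefficients vanish.

The relation for large $x$ now involves only entire functions and the terms $r^{2\lambda-1}$. Continue it towards $\zeta=\mu+i\kappa$. The terms with this $(\mu,\kappa)$ blow up at the distinct rates $|x-\zeta|^{\lambda-1/2}$ while all others stay bounded, so their coefficients vanish. Lemma~\ref{lem:hyp} then removes the Gaussian terms. Only variance-gamma terms with integer index are left.

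\Part{III: the converse}
Fix a positive integer $\lambda$ and an integer $m>2\lambda$. For $a,b\in\{1,\ldots,m\}$, take $\mu=\chi=0$, $\psi=ab$ and $\beta=(b-a)/2$. The characteristic function is $(ab)^\lambda(t+ia)^{-\lambda}(t-ib)^{-\lambda}$. By partial fractions, these $m^2$ distinct functions lie in a space of dimension $2m\lambda<m^2$. The corresponding densities are therefore linearly dependent and, being real, satisfy a non-trivial real relation. Its coefficients sum to zero, so its positive and negative parts give two different mixtures with the same law.\qed

\section{Proof of Theorem~\ref{thm:stab}}\label{app:stab}
As is usual for inverse bounds \citep[cf.][]{ho16}, we argue along sequences. Let $\Lambda_n$ be probability measures concentrated on lines $\ell_1^n,\ldots,\ell_G^n$, with $\rho_n=\rho(P_\Lambda,P_{\Lambda_n})\to0$. It suffices to find a subsequence and a labelling for which $\Lambda_n\to\Lambda$ weakly and $\Delta_n=\max_gd(\ell_g,\ell_g^n)=O(\rho_n)$. We pass to subsequences without comment, and use the normalized representations $(Q_g,R_g)$ and $(Q_g^n,R_g^n)$ of Section~\ref{sec:para}.

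\Part{I: convergence}
By the Cram\'er--Wold theorem, $P_{\Lambda_n}\to P_\Lambda$ weakly. Given a ball in $\R^p$, every $\mathcal N(\mathbf m,\mathbf S)$ with $\|(\mathbf m,\mathbf S)\|$ sufficiently large puts mass at least $1/2$ outside it. Tightness of $(P_{\Lambda_n})$ therefore implies tightness of $(\Lambda_n)$. We may assume that $\Lambda_n\to\Lambda_\infty$ weakly, and then $P_{\Lambda_\infty}=P_\Lambda$.

We may also assume that, for each $g$, either $\ell_g^n$ converges or $\|R_g^n\|\to\infty$. A point outside the limit lines has a neighbourhood that eventually misses every $\ell_g^n$. Hence $\Lambda_\infty$ is concentrated on the limit lines, of which there are at most $G$. By Theorem~\ref{thm:main}(a), applied to $\Lambda-\Lambda_\infty$, the restriction of $\Lambda_\infty$ to $\ell_g$ has infinite support. Each $\ell_g$ is thus a limit line, and there are no others. Corollary~\ref{cor:inj} gives $\Lambda_\infty=\Lambda$. After relabelling and choosing signs, $(Q_g^n,R_g^n)\to(Q_g,R_g)$ for every $g$.

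\Part{II: the linear bound}
Suppose that $\Delta_n$ is not $O(\rho_n)$. We may assume that $\Delta_n=d(\ell_1,\ell_1^n)>0$, that $\rho_n/\Delta_n\to0$, and that
$$\Delta_n^{-1}(Q_1^n-Q_1,\ R_1^n-R_1)\to(\dot Q,\dot R)\ne(0,0).$$
The normalization gives $\langle\dot Q,Q_1\rangle=0$ and $\langle\dot R,Q_1\rangle+\langle R_1,\dot Q\rangle=0$. Hence $\dot Q$ and $\dot R$ are not both multiples of $Q_1$.

Use the construction of Appendix~\ref{app:main} with $\ell_1$ in the role of $\ell_0$, choosing the plane for the polynomials $\dot Q$, $\dot R$, $Q_g$ and $R_g-R_1$, $g\ge2$. Divide $\Lambda$ and $\Lambda_n$ among their lines, assigning to $\ell_1$ the whole restriction of $\Lambda$. Let $F=\sum_gF_g$ and $F^n=\sum_gF_g^n$ be the corresponding sums of transforms \eqref{FD}.

We first check that $(F-F^n)/\Delta_n\to0$ as a distribution on $\R^2\setminus\{\mathbf 0\}$. Let $\vt\mapsto\mathbf C\vt$ parameterize the plane, and let $\eta$ be a test function on this set. In polar coordinates,
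$$\int\eta(\vt)e^{i(\mathbf C\vt)'\mathbf x}\,d\vt=\int_{\|\vv\|=1}k_{\vv}\big((\mathbf C\vv)'\mathbf x\big)\,d\vv,\qquad k_{\vv}(y)=\int_0^\infty\eta(r\vv)\,re^{iry}\,dr.$$
The $k_{\vv}$ are Schwartz functions, uniformly in $\vv$. Integration by parts bounds the integral of the left-hand side against $P_\Lambda-P_{\Lambda_n}$ by $2\pi\rho_n\sup_{\vv}\|dk_{\vv}/dy\|_{L^1}$. The smooth factor $e^{-R_1}$ can be absorbed into $\eta$, and the claim follows.

Let $L^n$ be the operator \eqref{L} constructed from the list
$$D_{\ell_1^n},\ D_{\ell_2},\ D_{\ell_2^n},\ \ldots,\ D_{\ell_G},\ D_{\ell_G^n}.$$
Then $L^n=\tilde L^nD_{\ell_1^n}$, where $\tilde L^n$ converges within a fixed space $\cW_m$. Its limit $\tilde L$ is a product of factors $D_{\ell_g}-\theta$, with $g\ge2$ and $\theta$ an eigenvalue of $\ad D_{\ell_g}$. These factors are regular by Lemma~\ref{lem:reg}. By Lemma~\ref{lem:kill} and $D_{\ell_1}F_1=0$,
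$$L^n\,\frac{F-F^n}{\Delta_n}=\tilde L^n\,\frac{D_{\ell_1^n}-D_{\ell_1}}{\Delta_n}\,F_1.$$
The left-hand side tends to zero. By \eqref{FD}, the middle factor on the right tends to
$$E=\{\dot Q,\cdot\}-\{Q_1,\dot R\},$$
which is regular by Lemma~\ref{lem:reg} with $Q^*=Q_1$. Thus $\tilde LEF_1=0$ on $\vt\ne\mathbf 0$. By Lemma~\ref{lem:finite}, the restriction of $\Lambda$ to $\ell_1$ has finite support, which is a contradiction.\qed

\end{document}
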